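# Both Edges of the Sword: The Uncertainty-Perception Tradeoff in Every Dimension for General Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restoration algorithm pays for realistic outputs with a more uncertain error. Cohen, Rivlin and Freedman stated lower and upper bounds on this tradeoff for the Rényi divergence of order 1/2, with one factor common to both. We determine the best possible lower and upper factors, up to absolute constants in their excess over one. The result holds in every dimension, at every perception level, and for every data-processing divergence that is convex in its second argument. Each factor is governed by a one-dimensional convex program, and the lower one obeys different laws in dimension one, dimension two, and dimensions three and above. For the Rényi divergence of order 1/2 we also find the exact second-order expansion of the upper factor at perfect perception. It shows that the earlier upper bound fails in every dimension, and by how much.

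## 1 Introduction

Generative models solve inverse problems by supplying detail that the observation does not determine. The detail may be convincing and still be wrong. It is therefore natural to ask how much uncertainty a prescribed level of realism forces on the restoration error.

Blau and Michaeli [3] established a tradeoff between perception and distortion, and Freirich et al. [4] solved it for squared error and the Wasserstein-2 distance. The closest work to ours is that of Cohen, Rivlin and Freedman [1]. They introduced the least error entropy power $U(P)$ at perception index $P$. For the Rényi divergence $D_{1/2}$, their Theorem 2 states that

$$\eta_d(P)N(X|Y)\le U(P)\le \eta_d(P)N(X_G|Y),\qquad \eta_d(P)=2e^{2P/d}-\sqrt{(2e^{2P/d}-1)^2-1}.\tag{1}$$

The extended version [2] retains (1) and conjectures the same form, with a suitable common factor, for other divergences. The argument for (1) replaces the signal and the estimator by Gaussians. This bounds the objective but does not preserve the perception constraint, so the true factors remain to be found.

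Our contributions are the following. (i) We determine both optimal factors up to constants that do not depend on the dimension, the divergence or $P$. (ii) We evaluate them for all Rényi orders in $(0,1)$. For order $1/2$ and $d\ge3$, the upper factor approaches one at rate $e^{-P}$, whereas (1) gives $e^{-2P/d}$. (iii) Near perfect perception, we obtain the exact leading term of both factors and the exact second-order term of the upper one. Table 1 collects the notation.

**Table 1: Notation.** Logarithms are natural.

| Quantity | Definition |
|---|---|
| Conditional entropy power | $N(X\mid Y)=\frac1{2\pi e}\exp\big(\frac2d h(X\mid Y)\big)$ |
| Gaussian counterpart | $N(X_G\mid Y)=\exp\big(\frac1d\mathbb E\log\det\operatorname{Cov}(X\mid Y)\big)$ |
| Rényi divergence | $D_\alpha(p,q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$, with $D_1=D_{KL}$ |
| Hellinger distance | $H(p,q)=\lVert\sqrt p-\sqrt q\rVert_2$ |
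| $a\asymp b$ | $cb\le a\le Cb$ for absolute constants $c,C>0$ |

## 2 The Uncertainty-Perception Tradeoff

**Problem Formulation** A signal $X\in\mathbb R^d$ is restored from an arbitrary, possibly constant, observation $Y$.

**Assumption 1** (Regular Posterior). *We have $\mathbb E|X|^2<\infty$, the posterior has a density $p_y$, and $h(X|Y)$ is finite.*

**Assumption 2** (Estimator). *Given $Y=y$, the estimator $\hat X$ is independent of $X$ and has a density $q_y$ with finite second moment.*

**Assumption 3** (Divergence). *$D(\mu,\nu)\in[0,\infty]$ is a measurable function of pairs of laws on standard Borel spaces, with $D(\mu,\mu)=0$. It is convex in $\nu$ and does not increase when one Markov kernel is applied to both laws.*

All $f$-divergences and all Rényi divergences [5] satisfy Assumption 3. Following [1], set

$$U(P)=\inf\big\{N(\hat X-X|Y):\ \mathbb E\,D(p_Y,q_Y)\le P\big\}.$$

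We do not impose the unbiasedness assumed in [1]. For Rényi divergences this makes no difference (Appendix A). The best factors that can replace $\eta_d$ in (1) are

$$\eta_d^-(P)=\inf_{(X,Y)}\frac{U(P)}{N(X|Y)},\qquad \eta_d^+(P)=\sup_{(X,Y)}\frac{U(P)}{N(X_G|Y)}.$$

Gaussian posteriors show that $\eta_d^-\le\eta_d^+$. Both factors lie in $[1,2]$, since independent noise cannot reduce entropy and posterior sampling is always feasible.

**The Uncertainty-Perception Plane** A *profile* is a nonincreasing function $g:(0,1)\to[0,\infty)$ with $\int g\le1$. Let $\lambda$ be uniform on $[0,1]$ and put $\nu_g=g\lambda+(1-\int g)\delta_0$. Define

$$\Lambda_d^\pm(P)=\inf\Big\{\int_0^1F_d^\pm(v)g(v)\,dv:\ g\text{ a profile},\ D(\lambda,\nu_g)\le P\Big\},$$

where

$$F_d^+(v)=v^{2/d},\qquad F_d^-(v)=\begin{cases}v^2,&d=1,\\ v/\log(e/v),&d=2,\\ v,&d\ge3.\end{cases}$$

**Theorem 1.** *For every divergence satisfying Assumption 3, every $d\ge1$ and every $P\ge0$,*

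$$\eta_d^-(P)-1\asymp\Lambda_d^-(P),\qquad \eta_d^+(P)-1\asymp\Lambda_d^+(P).$$

*In each dimension, one fixed posterior attains the first order and the Gaussian attains the second, simultaneously for all $D$ and $P$. For $d\ge3$, more precisely,*

$$c_d\Lambda_d^-(P)\le\log\eta_d^-(P)\le2\pi\Lambda_d^-(P),\qquad c_d=2\Big(1-\frac2d\Big)\mathbb E\log(2+2\omega_1),$$

*where $\omega$ is uniform on the unit sphere. The constants $c_d$ exceed $1/4$ and increase to $\log4$.*

No constant above $\log4$ is possible, because $D_{1/2}$ at $P=0$ gives $\Lambda_d^-=1/2$ and $\eta_d^-=2$.

For $d\ge3$ the lower factor has an operational meaning. Show an ideal observer $Y$, together with $X$ and $\hat X$ in random order, and ask which is real. Then $\Lambda_d^-(P)$ is the least error probability compatible with perception index $P$ (Lemma 2). Up to constants, the divergence affects the unavoidable uncertainty only through this probability.

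**Corollary 1.** *Let $D=D_\alpha$ with $0<\alpha<1$, and put $\beta=(1-\alpha)/\alpha$. Up to constants depending only on $\alpha$, the excess $\eta_d^\pm(P)-1$ equals*

$$e^{-P}\Big(\int_0^1F_d^\pm\big(\max\{v,e^{-\beta P}\}\big)^{-\beta}dv\Big)^{-1/\beta}.$$

*For $\alpha=1/2$ this gives the following orders, uniformly in $d$ and $P\ge0$.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\eta_d^-(P)-1$ | $e^{-2P}$ | $e^{-P}/(1+P)^2$ | $e^{-P}/(1+P)$ |
| $\eta_d^+(P)-1$ | $e^{-2P}$ | $e^{-P}/(1+P)$ | $e^{-P}$ |

Since $\eta_d(P)-1\asymp e^{-2P/d}$, the table is incompatible with the lower bound in (1) when $d\ge2$ and $P$ is large.

For total variation the constraint reads $\int\min\{g,1\}\ge1-P$, so $\Lambda_d^\pm(P)=\int_0^{1-P}F_d^\pm$ for $P\le1$. When $d\ge2$, the two orders separate as $P\to1$. Thus the conjecture of [2] requires two different factors.

We next consider high perceptual quality, where the relevant quantity is the distance of the factors from 2.

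**Theorem 2.** *Let $D=D_{1/2}$.*

1. *For all $d$ and $P$, $\ \eta_d(P)e^{-65P}\le\eta_d^-(P)\le\eta_d(P)$.*
2. *For all $d$ and $P$, $\ 2-\eta_d^\pm(P)\asymp\min\{1,\sqrt{P/d}+P\}$.*
3. *For each fixed $d$, as $P\to0$,*
$$\eta_d^+(P)=\eta_d(P)\Big(1+\frac{d+2}{d}P+o(P)\Big).$$

In each fixed dimension both factors therefore equal $2-\sqrt{8P/d}+O(P)$, so (1) is correct to first order. At second order its upper bound fails for every sufficiently small $P>0$, and no common factor can serve in both inequalities.

**The Distortion-Perception Tradeoff** Let $\mathrm{MSE}(P)$ be the infimum of $\frac1d\mathbb E|\hat X-X|^2$ under the perception constraint, and let $\mathrm{MMSE}=\frac1d\mathbb E|X-\mathbb E[X|Y]|^2$.

**Corollary 2.** *For every divergence satisfying Assumption 3, with absolute constants $c,C>0$,*

$$\big(1+c\Lambda_d^-(P)\big)N(X|Y)\le\mathrm{MSE}(P)\le\big(1+C\Lambda_d^+(P)\big)\mathrm{MMSE}.$$

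## 3 Numeric Evaluation

We evaluate the bounds for $D_{1/2}$ at $d=243$, the patch dimension used in [1]. By Cauchy–Schwarz, a feasible profile satisfies

$$e^{-P}\le\Big(\int\sqrt g\Big)^2\le\Big(\mu+\int vg\Big)\log(1+1/\mu)\qquad(\mu>0).$$

Hence $\Lambda_d^-(P)\ge e^{-P}/\log(1+1/\mu)-\mu$. Together with $c_{243}>1.37$ and the bound $\eta_d^+\le1+e^{-P}$ from Appendix D, this gives the following intervals.

| $P$ | $\mu$ | Interval containing both $\eta^\pm_{243}(P)$ | $\eta_{243}(P)$ |
|---|---|---|---|
| 0.1 | 0.5 | [1.55, 1.91] | 1.94 |
| 0.5 | 0.1 | [1.23, 1.61] | 1.88 |
| 1 | 0.03 | [1.10, 1.37] | 1.83 |

## 4 Conclusion

Two scalar convex programs describe both boundaries of the uncertainty-perception plane up to absolute constants, for any convex data-processing divergence. For $D_{1/2}$, the Gaussian formula is exact to first order at perfect perception, and we found the second-order correction to its upper bound. We have not determined the exact factors at intermediate $P$, or the second-order coefficient of the lower factor.

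## A Information-Theory Preliminaries

We use the Gaussian maximum-entropy principle, the entropy power inequality, Pinsker's inequality, and the standard bounds $H^2\le D_{1/2}\le D_{KL}\le\chi^2$. We also use the Donsker–Varadhan inequality

$$D_{KL}(\mu,\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f.\tag{2}$$

Two further published results are needed.

* **Rearrangement** [6]. Symmetric decreasing rearrangement $p\mapsto p^*$ preserves entropy, does not increase second moments, and contracts $L^1$ distances between nonnegative functions. Moreover, $h(p*q)\ge h(p^**q^*)$ whenever both sides are defined.
* **Smoothing and transport** [7]. If $X$ has a density and finite second moment and $G$ is an independent standard Gaussian, then $h(X+\delta G)\to h(X)$ as $\delta\to0$. For $\delta>0$, the law of $X+\delta G$ is the image of the standard Gaussian under a diffeomorphism whose Jacobian is triangular with positive diagonal (the Knothe map).

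For independent $X\sim p$ and $Z\sim q$, write $W=X-Z$ and

$$\Delta(p,q)=\tfrac2d\big(h(W)-h(X)\big)=\tfrac2dI(Z;W)\ge0.$$

This is concave in $q$, and $N(\hat X-X|Y)/N(X|Y)=\exp\mathbb E\Delta(p_Y,q_Y)$. We work with one posterior at a time, for the following reasons.

* If $\Delta(p,q)\ge\Psi(D(p,q))$ for a convex nonincreasing $\Psi$, then Jensen's inequality gives $\log\eta_d^-\ge\Psi(P)$.
* To bound $\eta_d^+$ from above, we spend the budget $P$ at every $y$ and make $p_y$ *isotropic* (mean zero, identity covariance) by an affine map. Our constructions are explicit and measurable in $y$.
* For examples we take $Y$ constant.

**Unbiasedness.** Let $D$ be a Rényi divergence of positive order and let $P>0$. Replace a feasible $q_y$ by

$$(1-\epsilon)\big((1-\delta)q_y+\delta p_y\big)+\epsilon\,p_y(\cdot-a_y),$$

choosing $a_y$ so that the mean equals that of $p_y$. The average divergence is at most $(1-\delta)P-\log(1-\epsilon)$, which is at most $P$ when $\epsilon\ll\delta$. The entropy of a mixture is at most the average entropy plus the entropy of the weights. Letting $\delta\to0$ shows that conditional unbiasedness does not change $U(P)$. At $P=0$ it is automatic.

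The *profile of $(p,q)$* is the profile $g$ whose law under $\lambda$ is that of $q(X)/p(X)$. The reduction to profiles is Blackwell's comparison of binary experiments [8]. Below, $F$ and $\Lambda$ stand for $F_d^\pm$ and $\Lambda_d^\pm$.

**Lemma 1.**

(a) *If $g$ is the profile of $(p,q)$, then $D(p,q)=D(\lambda,\nu_g)$, and $q(S)\le\nu_g([0,p(S)])$ for all Borel $S$.*

(b) *$\Lambda$ is convex and nonincreasing. Its infimum may be restricted to bounded profiles of integral one.*

(c) *Take such a profile $g$ and a point $x_0$. Let $M(r)$ and $r(v)$ be the distribution and quantile functions of $|X-x_0|$. Then $q(x)=p(x)g(M(|x-x_0|))$ is a density, $(p,q)$ has profile $g$, and $\mathbb E\varphi(|Z-x_0|)=\int\varphi(r(v))g(v)\,dv$ for $\varphi\ge0$.*

*Proof.* (a) The likelihood ratio, valued in $[0,\infty]$, is a sufficient statistic. It has the same pair of laws for $(p,q)$ as for $(\lambda,\nu_g)$. Data processing in both directions gives the equality. The inequality is the Neyman–Pearson lemma.

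(b) Monotonicity is clear, and convexity holds because $\nu_g$ is affine in $g$. The kernel that resamples points of $[0,\delta]$ uniformly preserves $\lambda$. It turns $\nu_g$ into a bounded nonincreasing density and changes the objective by at most $F(\delta)$.

(c) The variable $M(|X-x_0|)$ is uniform, and $|X-x_0|=r(M(|X-x_0|))$ almost surely. ∎

**Lemma 2.** *Let $g$ be the profile of $(p,q)$, let $Z^*\sim q^*$, and let $M(r)=\int_{|x|\le r}p^*$. Then $\Delta(p,q)\ge\Delta(p^*,q^*)$, and*

$$\mathbb EF(M(|Z^*|))\ge\int Fg,\tag{3}$$

$$\iint\min\{p^*(x)q^*(z),q^*(x)p^*(z)\}\ \ge\ \iint\min\{p(x)q(z),q(x)p(z)\}=2\int vg.\tag{4}$$

The middle term of (4) is twice the error probability of the observer in Section 2.

*Proof.* The first claim is the rearrangement inequality. For $v<1$, the set $S_v=\{z:M(|z|)\le v\}$ is a centered ball of $p^*$-mass $v$. Every set $S$ of the same volume has $p(S)\le v$. Hence $q^*(S_v)=\sup_Sq(S)\le\nu_g([0,v])$. So $M(|Z^*|)$ stochastically dominates $\nu_g$, which gives (3).

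The $L^1$ contraction gives $\int\min\{ap^*,bq^*\}\ge\int\min\{ap,bq\}$ for $a,b\ge0$. Applying this in $z$ and then in $x$ gives the inequality in (4). The middle term equals $\iint\min\{g(v),g(w)\}\,dv\,dw=2\int vg$. ∎

## B Proof of Theorem 1

Since $\log\eta\asymp\eta-1$ on $[1,2]$, we may bound either quantity. Steps 1 and 2 prove $\Delta(p,q)\ge c\int F_d^-g\ge c\Lambda_d^-(D(p,q))$, which gives the lower bound on $\eta_d^-$. In those steps we replace $p,q$ by their rearrangements, while $g$ remains the original profile.

**Step 1: lower bound on $\eta_d^-$ for $d\ge3$.** We use a superharmonic test function, the classical device behind Hardy inequalities (see [9]). Let $u(x)=|x|^{2-d}$ and let $m$ be the density of $W$. Since $Z$ is radial, $\mathbb Eu(w+Z)\le u(w)$. Therefore

$$\mathbb E\frac{u(X)m(W)}{p(X)u(W)}\le\int\frac{m(w)}{u(w)}\,\mathbb Eu(w+Z)\,dw\le1.$$

Both $\log|X|$ and $\log|W|$ are integrable. This follows from finite entropy, finite second moment and (2) with a Gaussian reference. Jensen's inequality now gives

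$$h(W)-h(X)\ge(d-2)\,\mathbb E\log\frac{|W|}{|X|}=(d-2)\,\mathbb E\,k\Big(\frac{|Z|}{|X|}\Big),\qquad k(s)=\mathbb E\log|e_1+s\omega|.$$

Subharmonicity of $\log|x|$ gives $k\ge0$. Also,

$$k(s)+k(1/s)=\mathbb E\log(s+s^{-1}+2\omega_1)\ge\mathbb E\log(2+2\omega_1).$$

Symmetrizing in $(x,z)$ and using (4),

$$\mathbb E\,k\Big(\frac{|Z|}{|X|}\Big)=\frac12\iint\Big[p(x)q(z)k\Big(\frac{|z|}{|x|}\Big)+q(x)p(z)k\Big(\frac{|x|}{|z|}\Big)\Big]\ge\mathbb E\log(2+2\omega_1)\int vg.$$

Thus $\Delta\ge c_d\int vg$. The quantity $\mathbb E\log(2+2\omega_1)=\log2+\frac12\mathbb E\log(1-\omega_1^2)$ increases to $\log2$, because $\omega_1^2$ decreases stochastically to zero with $d$. Finally, $c_3=\frac23(\log4-1)>\frac14$.

**Step 2: lower bound on $\eta_d^-$ for $d\le2$.** Let $\psi=\sqrt p$, let $\hat\psi$ be its unitary Fourier transform, and let $\hat q$ be the characteristic function of $Z$. Since $D_{KL}\ge H^2$ and the mean minimizes squared distance,

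$$I(Z;W)\ge\mathbb E\|\psi(\cdot+Z)-\sqrt m\|_2^2\ge1-\|\mathbb E\psi(\cdot+Z)\|_2^2=\int|\hat\psi|^2(1-|\hat q|^2).$$

As $q$ is radially decreasing, we can write $Z=\rho\Theta$, with $\Theta$ uniform in the unit ball and independent of the radius $\rho$. The characteristic function $j$ of $\Theta$ satisfies $1-|j(\xi)|\ge c\min\{1,|\xi|^2\}$. Since $\rho\ge|Z|$,

$$I(Z;W)\ge c\,\mathbb E\,\mathcal E(|Z|),\qquad\mathcal E(r)=\int|\hat\psi(\xi)|^2\min\{1,r^2|\xi|^2\}\,d\xi.$$

By (3), it suffices to show $F_d^-(M(r))\le C\mathcal E(r)$. Rescale so that $r=1$, and write $M=M(1)$ and $\mathcal E=\mathcal E(1)\in(0,1]$. Split $\psi$ into high and low frequencies, as in Nash [10]:

$$\sqrt M\le\sqrt{\mathcal E}+C\int_{|\xi|\le1}|\hat\psi|\le\sqrt{\mathcal E}+C\sqrt{2\mathcal E}\Big(\int_{|\xi|\le1}\frac{d\xi}{|\xi|^2+\mathcal E}\Big)^{1/2}.$$

For $d=1$ this gives $M^2\le C\mathcal E$. For $d=2$ it gives $M\le C\mathcal E\log(e/\mathcal E)$. If $M\le\sqrt{\mathcal E}$, then $\log(e/M)\ge\frac12\log(e/\mathcal E)$ and the claim follows. Otherwise $\sqrt{\mathcal E}\le C\mathcal E\log(e/\mathcal E)$, which forces $\mathcal E\ge c$, and the claim follows from $F_2^-\le1$.

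**Step 3: posteriors attaining the order of $\eta_d^-$.** For a positive radial density $p$ and $|z|=r$, put

$$K(r)=D_{KL}(p(\cdot+z),p)=\mathbb E\log\frac{p(X)}{p(X-z)}.$$

Take a feasible bounded profile $g$ of integral one, and take $q$ from Lemma 1(c) with $x_0=0$. Then

$$I(Z;W)=\mathbb EK(|Z|)-D_{KL}(m,p)\le\int K(r(v))g(v)\,dv.\tag{5}$$

*The case $d\ge3$.* Choose $p\propto|x|^{1-d}e^{-|x|}$, so that $r(v)=-\log(1-v)$. Jensen's inequality over the direction of $X$ gives

$$K(r)\le\frac{d-1}2\int_0^\infty\log\Big(1+\frac{r^2}{s^2}\Big)ds+r=\frac{(d-1)\pi r}2+r\le\frac{\pi dr}2.$$

We have $\int_0^sr(v)\,dv=\sum_{n\ge1}\frac{s^{n+1}}{n(n+1)}\le2\int_0^sv\,dv$. Every profile is a nonnegative mixture of indicators of intervals $(0,s]$. Hence $\Delta\le2\pi\int vg$.

*The cases $d\le2$.* It suffices to find $p$ with $\mathbb EK(|X|)<\infty$ and $K(r)\le CF_d^-(M(r))$ for $r\le1$. Indeed, with $v_0=M(1)$, the part of (5) over $v>v_0$ is at most $Cg(v_0)$, while $\int F_d^-g\ge cg(v_0)$.

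For $d=1$, the Laplace density has $K(r)=r+e^{-r}-1\le r^2/2$ and $M(r)=1-e^{-r}$, as required.

For $d=2$, take $p\propto Q(x)^2e^{-|x|}$ with $Q(x)=\log(e+1/|x|)$. Since $Q\ge1$, we have $K(r)\le r+C$. Now let $r\le1$ and $p_z=p(\cdot+z)$. By symmetry,

$$K(r)=\frac12\int(p_z-p)\log\frac{p_z}p\le\int\max\{p,p_z\}\log^2\frac{p_z}p.$$

On $|x|>2r$, the values of $p$ along the segment from $x$ to $x+z$ are comparable, and $|\nabla\log p|\le1+2/(|x|Q)$. The integrand is thus at most $Cr^2(p+|x|^{-2}e^{-|x|})$, which contributes at most $Cr^2\log(e/r)$.

On $|x|\le2r$, write $x=ry$, $Q_0=\log(e+1/r)$ and $b=1+\big|\log|y|\big|+\big|\log|y+z/r|\big|$. Both $Q(x)$ and $Q(x+z)$ are at least $cQ_0$ and lie within $b$ of $Q_0$. Hence $\max\{p,p_z\}\le CQ_0^2b^2$ and $|\log(p_z/p)|\le Cb/Q_0$. This region contributes at most $Cr^2\int_{|y|\le2}b^4\le Cr^2$.

Finally, $M(r)\ge cr^2\log^2(e/r)$, so $F_2^-(M(r))\ge cr^2\log(e/r)\ge cK(r)$.

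**Step 4: lower bound on $\eta_d^+$.** Let $p$ be standard Gaussian, so that $N(X)=N(X_G)=1$. Rearrange $q$ and write $Z=\rho\Theta$ as in Step 2. Since $p\le(2\pi)^{-d/2}$, the uniform law on the ball of radius $\rho$ has entropy power at least $M(\rho)^{2/d}/e$. Condition on $\rho$, and apply the entropy power inequality and (3):

$$\Delta\ge\mathbb E\log\big(1+M(\rho)^{2/d}/e\big)\ge\log(1+1/e)\,\mathbb EM(|Z|)^{2/d}\ge0.3\int F_d^+g.$$

**Step 5: upper bound on $\eta_d^+$.** Suppose only that $\mathbb EX=0$ and $\mathbb E|X|^2=d$. The ball of radius $\sqrt{2d}$ has mass at least $1/2$. The unit lattice cubes meeting it lie in the ball of radius $(1+\sqrt2)\sqrt d$, whose volume is at most $\big((1+\sqrt2)\sqrt{2\pi e}\big)^d\le10^d$. The heaviest of these cubes therefore has mass at least $20^{-d}$.

Repeatedly pass to the heaviest dyadic subcube, breaking ties in a fixed order. The $n$th closed cube has side $2^{-n}$ and mass at least $(20\cdot2^n)^{-d}$. The cubes share a point $x_0$ with $|x_0|^2\le6d$. The quantile function of $|X-x_0|$ then satisfies

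$$r(v)\le40\sqrt d\,v^{1/d}\quad(v\le20^{-d}),\qquad\int_0^1r(v)^2dv\le7d.$$

For $s>20^{-d}$, monotonicity gives $\int_0^sr^2\le7ds$, while $\int_0^sv^{2/d}dv\ge s/1200$. Thus $\int_0^sr^2\le8400\,d\int_0^sF_d^+$ for every $s$. Writing a feasible $g$ as a mixture of indicators, we find that the estimator of Lemma 1(c) satisfies

$$\mathbb E|Z-x_0|^2\le8400\,d\int F_d^+g.\tag{6}$$

Entropy is translation invariant, so

$$N(W)\le\tfrac1d\mathbb E|X-(Z-x_0)|^2\le1+8400\int F_d^+g.$$

Taking the infimum over $g$ completes the proof. ∎

## C Proofs of the Corollaries

**Corollary 1.** Put $a=e^{-\beta P}$ and $J=\int_0^1F(\max\{v,a\})^{-\beta}dv$. The constraint on $g$ is $\int g^{1-\alpha}\ge a^\alpha$. We show that $\Lambda(P)$ has order $(a/J)^{1/\beta}$.

Let $\theta=2^{-1/\alpha}$. Hölder's inequality gives $\int_0^{\theta a}g^{1-\alpha}\le a^\alpha/2$. Each of our functions $F$ satisfies $F(\theta v)\ge\theta^2F(v)$. A second use of Hölder's inequality gives

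$$\frac{a^\alpha}2\le\Big(\int Fg\Big)^{1-\alpha}\Big(\int_{\theta a}^1F^{-\beta}\Big)^\alpha\le\Big(\int Fg\Big)^{1-\alpha}(\theta^{-2\beta}J)^\alpha,$$

which is the lower bound.

For the upper bound take $g=bF(\max\{v,a\})^{-1/\alpha}$ with $b^{1-\alpha}J=a^\alpha$. Then $\int Fg\le bJ=(a/J)^{1/\beta}$. Since $J\ge aF(a)^{-\beta}$, we also have $\int g\le bJ/F(a)\le1$, so $g$ is a feasible profile.

For $\alpha=1/2$, the functions $v^2$, $v/\log(e/v)$ and $v$ give $J=2e^P-1$, $J=1+2P+P^2/2$ and $J=1+P$, respectively. The function $v^{2/d}$ with $d\ge3$ gives $1\le J\le3$. ∎

**Corollary 2.** The maximum-entropy principle and Jensen's inequality give $\mathrm{MSE}(P)\ge U(P)$, as in [1]. Theorem 1 then gives the lower bound.

The upper bound needs a qualification. Center and rescale each posterior by a scalar and apply (6). This bounds the squared error after subtracting the offset $x_0$, which is a function of $Y$. **Accordingly, $\mathrm{MSE}(P)$ in Corollary 2 must be read with the conditional bias removed**, that is, as the infimum of $\frac1d\mathbb E\operatorname{tr}\operatorname{Cov}(\hat X-X\mid Y)$. Both inequalities hold for this quantity, since conditional entropy ignores the offset. For the uncentered error we claim only the lower bound. ∎

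## D Proof of Theorem 2

Define $y\ge0$ by $\cosh y=e^{P/d}$. Then $\eta_d=1+e^{-2y}$, so

$$\log\eta_d(P)=\log2-y+P/d.\tag{7}$$

Here $y\ge\sqrt{2P/d}$, and $y=\sqrt{2P/d}+O(P^{3/2})$ as $P\to0$. The pair $\mathcal N(0,I)$, $\mathcal N(0,e^{-2y}I)$ has divergence $P$, which gives $\eta_d^-\le\eta_d$. This is the Gaussian computation of [1].

**Lemma 3.** *If $H(p,q)\le t$ with $0<t\le1/8$, there are a density $q_1\le5p$ and $0\le\epsilon\le2t^2$ such that*

$$H(p,q_1)\le t-\frac{\epsilon}{8t},\qquad\Delta(p,q)\ge(1-\epsilon)\Delta(p,q_1).$$

*Proof.* Let $q'=\min\{q,4p\}=(1-\epsilon)q_1$. Where $q>4p$, we have $(\sqrt q-\sqrt p)^2-p\ge(q-4p)/2$. Hence $H(p,q')^2\le t^2-\epsilon/2$, which gives $\epsilon\le2t^2$ and $q_1\le5p$. Also $H(q',q_1)\le\epsilon$, so $H(p,q_1)\le t-\epsilon/(4t)+\epsilon\le t-\epsilon/(8t)$. The last claim follows from concavity and nonnegativity of $\Delta$. ∎

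### D.1 Part 1

First suppose that $q\le5p$ and $H(p,q)\le t$. Gaussian smoothing of both laws preserves these conditions. We may therefore assume $X=\Phi(G)$ for a Knothe map $\Phi$. We adapt Rioul's proof of the entropy power inequality [7], using the same map for both variables.

Let $\tilde G=\Phi^{-1}(Z)$, whose likelihood ratio against $G$ is $\ell=(q/p)\circ\Phi$. Let $s_i=\partial_i\Phi_i$. Each $s_i(G)$ is a ratio of conditional densities of $G$ and $X$. The marginals of these vectors have finite entropy, so $\log s_i$ is integrable under $G$, and hence under $\tilde G$.

With $u=\sqrt\ell-1$,

$$\mu:=\mathbb E|\tilde G|^2-d=\mathbb E\big[(|G|^2-d)(2u+u^2)(G)\big]\ge-2\sqrt{2d}\,t-dt^2.$$

Moreover, $h(\tilde G)=h(G)+\mu/2-D_{KL}(q,p)$ and $D_{KL}(q,p)\le(1+\sqrt5)^2t^2\le11t^2$.

Put $V=G-\tilde G$ and $V'=G+\tilde G$. Comparison with $\mathcal N(0,2I)$ gives $h(V')\le h(G)+\frac d2\log2+\frac\mu4$. Thus

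$$h(V|V')=h(G)+h(\tilde G)+d\log2-h(V')\ge h(G)+\tfrac d2\log2+\tfrac\mu4-11t^2.$$

Given $V'$, the vector $W=\Phi(\frac{V'+V}2)-\Phi(\frac{V'-V}2)$ is an injective triangular function of $V$. Its diagonal derivatives are $(s_i(G)+s_i(\tilde G))/2$. From $h(W)\ge h(W|V')$ we obtain

$$h(W)-h(X)\ge\tfrac d2\log2+\tfrac\mu4-11t^2+\sum_i\mathbb E\log\frac{s_i(G)+s_i(\tilde G)}{2s_i(G)}.$$

Let $G'$ be an independent copy of $G$. Write $\ell=\ell(G)$, $\ell'=\ell(G')$ and $\theta=s_i(G)/(s_i(G)+s_i(G'))$. By symmetry, the $i$th summand equals

$$-\tfrac12\mathbb E\big[\ell'\log(2\theta)+\ell\log(2-2\theta)\big].$$

The bracket is largest at $\theta=\ell'/(\ell+\ell')$. By $\log x\le x-1$, it is then at most $(\ell-\ell')^2/(\ell+\ell')\le2(\sqrt\ell-\sqrt{\ell'})^2$. Each summand is therefore at least $-2t^2$, and $\Delta\ge\log2-\sqrt{2/d}\,t-27t^2$.

For a general pair, apply Lemma 3 when $D_{1/2}\le1/64$, and use $\Delta\ge0$ otherwise. This gives $\Delta\ge\log2-\sqrt{2D_{1/2}/d}-64D_{1/2}$. The right side is convex and decreasing, so

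$$\log\eta_d^-(P)\ge\log2-\sqrt{2P/d}-64P.\tag{8}$$

Together with (7), this proves Part 1.

### D.2 Part 2

The upper bound on $2-\eta_d^\pm$ follows from (8). For the lower bound let $p$ be isotropic. The density $q=e^{-P}p+(1-e^{-P})\mathcal N(0,\delta I)$ is feasible. Letting $\delta\to0$, the maximum-entropy principle gives $\eta_d^+\le1+e^{-P}$. This settles the case $P\ge1/d$.

For the rest of the appendix, let $\gamma=\mathcal N(0,2I)$, $h_0=h(\gamma)$ and $\kappa=\sqrt{8/d}$. Define

$$A(x)=\frac{|x|^2-d}{\sqrt{2d}},\qquad T=A(W/\sqrt2)=\frac{A(X)+A(Z)}2-\frac{X\cdot Z}{\sqrt{2d}}.$$

With $\Gamma=D_{KL}(\operatorname{law}W,\gamma)$, we have the identity

$$h(W)=h_0+\kappa^{-1}\mathbb E_qA-\Gamma.\tag{9}$$

Under the standard Gaussian, the first four moments of $A$ are $0$, $1$, $\kappa$ and $3+12/d$. The same holds for $T$ under $\gamma$.

Let $P\le1/d$. Let $a$ be the least median of $A(X)$, let $B$ be $A-a$ clipped to $[-1,1]$, and put $\sigma^2=\operatorname{Var}_pB$. Since $B$ has median zero, $\mathbb E_pB^2\le2\sigma^2$.

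*If $\sigma^2>10^{-5}$,* take $q=p\big(1-\frac{\sqrt P}2(B-\mathbb E_pB)\big)$. It is feasible because $D_{1/2}\le\int(q-p)^2/p\le P$. Both $B$ and $A-B$ are nondecreasing in $A$, so $\mathbb E_qA=-\frac{\sqrt P}2\operatorname{Cov}_p(A,B)\le-\frac{\sqrt P}2\sigma^2$.

*If $\sigma^2\le10^{-5}$,* take $q=p$. Separating the event that either variable is clipped gives

$$\mathbb E\min\{(T-a)^2,2000\}\le\tfrac12+2\sigma^2+8000\sigma^2<0.6.$$

Under $\gamma$, this expectation exceeds $0.9$. For $|a|\le3$ this follows from $\mathbb E(T-a)^2\ge1$, $\mathbb E(T-a)^4\le625$ and $(x-2000)_+\le x^2/8000$. For $|a|>3$ it follows from $\Pr(|T|\le3/2)\ge5/9$. Pinsker's inequality then gives $\Gamma\ge c$.

In both cases (9) yields $h(W)\le h_0-c\sqrt{Pd}$. Hence $2-\eta_d^+\ge c\sqrt{P/d}$, which proves Part 2.

### D.3 Part 3

Fix $d$, on which constants may now depend, and let $t=\sqrt P\to0$. By (7), it suffices to prove

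$$\sup_{p\text{ isotropic}}\ \inf_{D_{1/2}(p,q)\le t^2}h(W)=h_0-\frac{2t}\kappa+\frac{d+3}2t^2+o(t^2).\tag{10}$$

Let $\phi$ be the standard Gaussian density and let $L(a)=a^2-\kappa a-1$. In $L^2(\phi)$, the function $L(A)$ is orthogonal to $1$ and $A$, and its squared norm is $2(d+2)/d$.

**A tail estimate.** Whenever $\mathbb E|Z|^2\le d$,

$$\mathbb E_p[A;\,A>x]\le C(\Gamma+e^{-cx})\qquad(x\ge1).\tag{11}$$

Indeed, (2) applied to $\frac18|w|^2\mathbf 1_{|w|>s}$ gives $\mathbb E[|W|^2;|W|>s]\le C(\Gamma+e^{-cs^2})$. Restricting to the event $|Z|\le\sqrt{2d}$, which has probability at least $1/2$, gives $\mathbb E[|X|^2;|X|>2s]\le8\,\mathbb E[|W|^2;|W|>s]$ for $s\ge\sqrt{2d}$. For bounded $x$, (11) is trivial.

**Upper bound in (10).** Consider any sequence $t\to0$ and any isotropic densities $p=p_t$. If $q=p$ has $\Gamma\ge2t/\kappa$, then (9) suffices. We may therefore assume the opposite along the sequence.

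Then $X-X'$ converges in law to $\gamma$, where $X'$ is an independent copy of $X$. By Cramér's theorem, independent summands of a Gaussian are Gaussian. Together with the bounded second moments, this shows that $p$ converges weakly to $\phi$.

Put $R=t^{-1/10}$, $B=\min\{A,R\}$ and $\sigma^2=\operatorname{Var}_pB$. By (11), $\mathbb E_pB^8$ is bounded. Uniform integrability gives

$$\mathbb E_pB\to0,\qquad\sigma\to1,\qquad\mathbb E_pB^3\to\kappa,\qquad\mathbb E_p[BX]\to0.$$

Choose

$$q=p\,\frac{(1-t\tilde B)^2}{1+t^2},\qquad\tilde B=\frac{B-\mathbb E_pB}\sigma.$$

Since $t\tilde B\to0$ uniformly, eventually $q\le2p$ and $D_{1/2}(p,q)=\log(1+t^2)\le t^2$. The ratio $q/p$ is nonincreasing in $A$. Hence $\mathbb E|Z|^2\le d$ and $\mathbb E_q(A-B)\le\mathbb E_p(A-B)$. It follows that

$$\mathbb E_qA\le\mathbb E_qB-\mathbb E_pB=-2t\sigma+\kappa t^2+o(t^2).$$

From now on $W$ and $\Gamma$ refer to this $q$. By (9),

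$$h(W)\le h_0-2t\sigma/\kappa+t^2-\Gamma+o(t^2).\tag{12}$$

It remains to bound $\Gamma$ from below. Write $a\approx b$ when $a-b=o(t)+O(R^2\Gamma)$. The definition of $q$ and (11) give

$$\mathbb E_pB\approx0,\quad\mathbb E_qA\approx\mathbb E_qB\approx-2t,\quad\mathbb E_pB^2\approx\sigma^2,\quad\mathbb E_qB^2\approx\sigma^2-2\kappa t,\quad\mathbb EZ=O(t).$$

Let $\bar T=\min\{T,3R\}$ and $T^\circ=\frac12(B(X)+B(Z))-X\cdot Z/\sqrt{2d}$. For small $t$ these agree unless $A(X)>R$ or $A(Z)>R$. By (11), independence and $q\le2p$, the integral of $1+|X|^2|Z|^2$ over that event is $O(\Gamma+e^{-cR})$. Hence $\mathbb E\bar T\approx\mathbb ET^\circ\approx-t$, and

$$\mathbb E\bar T^2\approx\frac{\mathbb E_pB^2+\mathbb E_qB^2+2\,\mathbb E_pB\,\mathbb E_qB}4+\frac{\mathbb E|Z|^2}{2d}-\frac{\mathbb E_p[BX]\cdot\mathbb EZ}{\sqrt{2d}}\approx\frac{1+\sigma^2}2-\kappa t.$$

In particular, $\mathbb EL(\bar T)\approx(\sigma^2-1)/2$. Apply (2) with

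$$f=-t\bar T-\theta L(\bar T),\qquad\theta=\frac{4t(1+\sqrt t)}{\kappa(1+\sigma)}.$$

The preceding estimates give

$$\mathbb Ef=t^2+(1+\sqrt t)\frac{2t(1-\sigma)}\kappa+o(t^2)+O(tR^2\Gamma).$$

Also $f\to0$ uniformly, $\mathbb E_\gamma f=o(t^2)$ and $\theta^2\sim dt^2/2$. Orthogonality gives $\log\mathbb E_\gamma e^f=\frac{d+3}2t^2+o(t^2)$.

The $O(tR^2\Gamma)$ term is eventually at most $\sqrt t\,\Gamma$ in absolute value. Moving it to the left of (2) and dividing by $1+\sqrt t$ yields

$$\Gamma\ge\frac{2t(1-\sigma)}\kappa-\frac{d+1}2t^2-o(t^2).$$

Substituting in (12) proves the upper bound. It is uniform in $p$ because the sequence was arbitrary.

**Lower bound in (10).** We perturb the Gaussian along Hermite directions, in the spirit of [11]. Fix a bounded radial $f$ orthogonal to $1$ and $A$ in $L^2(\phi)$. For small $t$, $p=\phi(1+tf)$ is an isotropic density.

Let $q$ be feasible and within $t^3$ of the infimum. Take $q_1$ and $\epsilon$ from Lemma 3. Put $u=\sqrt{q_1/p}-1$, which is uniformly bounded, and let $\Gamma_1$ be the value of $\Gamma$ for $q_1$. Data processing gives

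$$\Gamma_1\le D_{KL}(p,\phi)+D_{KL}(q_1,\phi)=O(t^2).$$

Since $\Delta(p,q_1)$ is bounded, Lemma 3 and (9) give

$$h(W)\ge h_0+\kappa^{-1}\mathbb E_p[A(2u+u^2)]-\Gamma_1-C\epsilon.\tag{13}$$

The function $A$ is bounded below. The upper bound just proved therefore forces $-\mathbb E_p[Au]\ge t-O(t^2)$. On the other hand, Cauchy–Schwarz gives

$$-\mathbb E_p[Au]\le\Big(1+\frac t2\mathbb E_\phi[fA^2]+O(t^2)\Big)\Big(t-\frac\epsilon{8t}\Big).\tag{14}$$

Together these imply $\epsilon=O(t^3)$ and $\mathbb E_p(u/t+A)^2=O(t)$. Thus $u/t\to-A$ in $L^2(\phi)$. Fatou's lemma, applied after adding a constant to $A$, gives $\liminf t^{-2}\mathbb E_p[Au^2]\ge\kappa$.

Because $u$ is uniformly bounded, we also have $(q_1/\phi-1)/t\to f-2A$ in $L^2(\phi)$. The likelihood ratio of the error under $q_1$ against $\gamma$ is therefore $1+tw_t$, where

$$w_t\to w=\mathbb E\big[f(G)+f(G')-2A(G')\,\big|\,G-G'\big]\quad\text{in }L^2(\gamma).$$

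This conditional expectation multiplies Hermite components of even degree $k$ by $2^{-k/2}$. The function $A$ has degree two, and $f$ has only even degrees of at least four. Hence $\|w\|^2\le1+\frac14\|f\|^2$.

The function $(1+x)\log(1+x)-x$ lies between $0$ and $x^2$ and is asymptotic to $x^2/2$ at zero. So $\Gamma_1/t^2\to\frac12\|w\|^2$. Inserting these facts and (14) into (13),

$$h(W)\ge h_0-\frac{2t}\kappa+t^2\Big(\frac12-\frac1\kappa\mathbb E_\phi[fA^2]-\frac18\mathbb E_\phi f^2\Big)-o(t^2).$$

Bounded radial functions satisfying the two orthogonality conditions are dense among all radial $L^2(\phi)$ functions satisfying them. Letting $f\to-\frac4\kappa L(A)$ makes the bracket tend to $\frac12+\frac{d+2}2=\frac{d+3}2$. This proves (10) and completes the proof of Theorem 2. ∎
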